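# W-Mappings without Common Fixed Points: An Exact Criterion for Hierarchical Selection in Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $W$-mapping of a family of nonexpansive mappings is normally used to represent their common fixed points. We ask what its fixed points represent when the family has none and the weights are small. The candidate is the solution set of the hierarchical problem in which each mapping selects among the solutions left by its predecessors. We work in $\mathbb R^d$, with a finite or infinite family that is bounded at one point, and assume that this set is nonempty and bounded. We prove that the fixed points approach it if the mappings satisfy a local condition called *tubularity*. The iterates $x_{n+1}=W^{(n)}x_n$ approach it too if the weights tend to zero and each level receives infinite total weight. Piecewise affine mappings and mappings that are real analytic on $\mathbb R^d$ are tubular. Conversely, every nontubular mapping produces a wrong limit when it is combined with finitely many suitable piecewise affine mappings. If it is semialgebraic, this happens even with equal weights.

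## 1. Introduction

Let $H=\mathbb R^d$, let $S_1,S_2,\dots:H\to H$ be nonexpansive, and fix $b\in(0,1)$. For weights $\lambda_k\in(0,b]$ put
$$U_{m,m+1}=I,\qquad U_{m,k}=\lambda_kS_kU_{m,k+1}+(1-\lambda_k)I,\qquad W_m=U_{m,1}.\tag{1}$$
The pointwise limit $W=\lim_mW_m$ is the $W$-mapping of the family. A finite family is included by taking $S_k=I$ for $k>m$, in which case $W=W_m$.

Shimoji and Takahashi [2] proved that $\operatorname{Fix}(W)=\bigcap_k\operatorname{Fix}(S_k)$ whenever the intersection is nonempty. Recent weight-dependent estimates for this case appear in [3].

For a closed convex set $K$, write $P_K$ for the metric projection and
$$\operatorname{VI}(K,A)=\{x\in K:\langle Ax,y-x\rangle\ge0\ \ \forall y\in K\}.$$
The same family defines a hierarchy
$$\Omega_0=H,\qquad\Omega_k=\operatorname{VI}(\Omega_{k-1},I-S_k),\qquad\Omega_\infty=\bigcap_k\Omega_k.\tag{2}$$
Here $\Omega_1=\operatorname{Fix}(S_1)$, and $\Omega_2$ is the solution set of a hierarchical fixed point problem (HFPP) [4]. If $S_3$ is a contraction, finding the point of $\Omega_3$ is a triple hierarchical variational inequality (THVI); see [1, 5].

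Both constructions occur in [1], in separate roles. The $W$-mapping encodes a consistent constraint, and further steps of the algorithm handle the hierarchy. Convergence to the solution of the THVI is obtained there under an additional assumption on the iterates, $\|x_n-y_n\|=o(\alpha_n)$.

However, (1) already ranks the mappings, because $S_k$ enters with the coefficient $\lambda_1\cdots\lambda_k$. This suggests a question that does not seem to have been studied.

**Problem.** Suppose that the $S_k$ need not have a common fixed point. For which mappings do the fixed points of $W$ approach $\Omega_\infty$ as the weights tend to zero?

The difficulty is visible at three levels. Yao, Liou, and Marino considered the scheme
$$x_{n+1}=\alpha_nVx_n+(1-\alpha_n)T\big(\beta_nSx_n+(1-\beta_n)x_n\big),\qquad\alpha_n,\beta_n\in(0,1).\tag{3}$$

**Theorem YLM** (see [6, Theorem 3.2], as quoted in [1]). *Let $T,S$ be nonexpansive self-mappings, and $V$ a contractive self-mapping, of a closed convex subset $C$ of a Hilbert space. Suppose that*
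$$\beta_n\to0,\qquad\alpha_n/\beta_n\to0,\qquad\sum_n\alpha_n=\infty.\tag{4}$$
*Suppose also that:*

*(a) $\{x_n\}$ is bounded and $\operatorname{Fix}(T)\cap\operatorname{int}C\ne\emptyset$;*

*(b) $\|x-Tx\|\ge c\operatorname{dist}(x,\operatorname{Fix}(T))$ on $C$, for some $c>0$;*

*(c) $|\beta_n^{-1}-\beta_{n-1}^{-1}|=o(\alpha_n)$ and $|1-\alpha_{n-1}/\alpha_n|=o(\beta_n)$;*

*(d) $\beta_n^2/\alpha_n\to0$.*

*Then (3) converges strongly to the solution of the THVI for $(T,S,V)$.*

Growth conditions and relations between the parameters also underlie the multilevel results of Cabot [7] and of Shafiei, Kungurtsev, and Marecek [8]. Equal weights in (1) correspond to $\alpha_n\approx\beta_n^2$, which (d) excludes. In this regime the limit can indeed be wrong (Example 14).

We solve the Problem by means of a local condition on each individual mapping, tubularity (Definition 3).

- If the mappings are tubular, $\sup_k\|S_k0\|<\infty$, and $\Omega_\infty$ is nonempty and bounded, then the fixed points of $W$ approach $\Omega_\infty$. So does the explicit iteration, under a divergence condition on the weights (Theorem 10).
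- For a solvable finite hierarchy of piecewise affine mappings followed by a contraction, the error of the fixed point is at most a constant times the largest weight, for small weights (Theorem 11).
- Among classes containing the piecewise affine nonexpansive mappings, the tubular class is the largest for which Theorem 10 holds (Theorem 13).

Tubularity of convex *sets* is an established notion. It was used for the Pólya algorithm [9], studied as local nonconicality in [10], and applied, together with a version for convex functions, to penalty trajectories by Champion [11]. Related hypotheses on directions within a solution set occur in the study of penalty dynamics [12, 13]. We borrow the name and the geometric idea from this literature. Our contribution is the condition for nonexpansive mappings, which need not be gradients, together with its sufficiency at every depth and its necessity.

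Two further precedents should be mentioned. The linear least squares prototype of Theorem 11 is the approximation of layered by weighted least squares [14]. For cyclic projections, small relaxation parameters lead to a least squares problem instead of a hierarchy; convergence holds for hyperplanes [15] and can fail for convex sets [16].

## 2. Preliminaries

Unless stated otherwise, all mappings are defined on $H=\mathbb R^d$. We write $A=I-S$ and $A_k=I-S_k$. Nonexpansivity of $S$ is equivalent to
$$\langle Ax-Ay,x-y\rangle\ge\tfrac12\|Ax-Ay\|^2.\tag{5}$$
A mapping is *averaged* if it equals $(1-\theta)I+\theta S$ with $S$ nonexpansive and $\theta\in(0,1)$. It is *piecewise affine* if it is continuous and is affine on each of finitely many polyhedra covering $H$.

Fixed point sets of nonexpansive mappings are closed and convex. For nonempty closed convex $K$ we have $\operatorname{VI}(K,A)=\operatorname{Fix}(P_KS)$. This set is nonempty if $K$ is compact, and is a singleton if $S$ is a contraction. The relative interior of $K$ is denoted by $\operatorname{ri}K$.

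**Lemma 1.** *Let $S$ be nonexpansive, $p\in\operatorname{VI}(K,A)$, and $x\in K$. Then $\langle Ax,x-p\rangle\ge0$, and the following are equivalent:*

*(i) $x\in\operatorname{VI}(K,A)$;*

*(ii) $\langle Ax,x-p\rangle=0$;*

*(iii) $Ax=Ap$ and $\langle Ap,x-p\rangle=0$.*

*In particular, $\operatorname{VI}(K',A)=K'\cap\operatorname{VI}(K,A)$ for every closed convex $K'$ with $p\in K'\subset K$.*

*Proof.* This is standard. By (5),
$$\langle Ax,x-p\rangle\ge\tfrac12\|Ax-Ap\|^2+\langle Ap,x-p\rangle,$$
and both terms on the right are nonnegative. Hence (i) implies (ii), and (ii) implies (iii). Under (iii), $\langle Ax,y-x\rangle=\langle Ap,y-p\rangle\ge0$ for all $y\in K$. The last assertion holds because (iii) does not involve $K$. ∎

**Lemma 2.** *Assume $\sup_k\|S_k0\|<\infty$, so that $M(x)=\sup_k\|A_kx\|$ is bounded on bounded sets. Put $w_k=\lambda_1\cdots\lambda_k$. The pointwise limits $U_k=\lim_mU_{m,k}$ exist and are nonexpansive. For every $m$, the points $y_k=U_{k+1}x$ satisfy*
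$$\|y_k-x\|\le\frac{\lambda_{k+1}M(x)}{1-b},\qquad Wx=x-\sum_{k=1}^mw_kA_ky_k+w_m(y_m-x).\tag{6}$$
*If $S_m$ is a $\rho$-contraction, then $W_m$ has Lipschitz constant at most $1-(1-\rho)w_m$.*

*Proof.* By (1), $\|U_{m+1,k}x-U_{m,k}x\|\le\lambda_k\cdots\lambda_{m+1}M(x)$, so the limits exist. The bound in (6) follows by downward induction from
$$\|U_{m,k}x-x\|\le\lambda_k\big(\|U_{m,k+1}x-x\|+M(x)\big).$$
The identity follows by iterating $y_{k-1}-x=\lambda_k(y_k-x-A_ky_k)$, with $y_0=Wx$.

Finally, the Lipschitz constants $L_k$ of $U_{m,k}$ satisfy $1-L_m\ge(1-\rho)\lambda_m$ and $1-L_k\ge\lambda_k(1-L_{k+1})$. ∎

**Definition 3.** A nonexpansive mapping $S$ is *tubular* if, whenever $A(x+e)=Ax$ and $\langle Ax,e\rangle=0$,
$$\langle Ay-Ax,e\rangle\le0\quad\text{for all $y$ in some neighborhood of }x.\tag{7}$$
It is *strongly tubular* if (7) holds whenever $A(x+e)=Ax$. The neighborhood may depend on both $x$ and $e$.

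A nonempty closed convex set $K$ is *tubular* if, whenever $x,x+e\in K$, there is $t>0$ such that $y+te\in K$ for all $y\in K$ near $x$.

**Proposition 4.** *A nonexpansive mapping $S$ is strongly tubular in each of the following cases:*

*(i) $A$ is injective, for example when $S$ is a contraction;*

*(ii) $S$ is piecewise affine;*

*(iii) $S$ is real analytic on $H$;*

*(iv) $S=P_K$ with $K$ tubular;*

*(v) $S$ is a finite convex combination of strongly tubular mappings;*

*(vi) $S=RU$, where $R,U$ are strongly tubular and $U$ is averaged.*

*Conversely, if $P_K$ is tubular, then $K$ is tubular.*

*Proof.* Let $A(x+e)=Ax$. The set $\{y:Ay=Ax\}$ is the fixed point set of $y\mapsto Sy+Ax$. Thus $A$ is constant on the segment $[x,x+e]$.

(i) Here $e=0$.

(ii) For small $u$ we have $A(x+u)=Ax+A'u$, where $A'$ is piecewise linear and positively homogeneous. By scaling, $A'$ satisfies (5) on $H$, and $A'(te)=0$ for $t\ge0$. Hence $\langle A'u,u-te\rangle\ge0$. Letting $t\to\infty$ gives $\langle A'u,e\rangle\le0$.

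(iii) By analyticity, $A(x+te)=Ax$ for all real $t$. Thus $\langle Ay-Ax,y-x-te\rangle\ge0$ for all $t$, and $\langle Ay-Ax,e\rangle=0$.

(iv) We have $P_K(x+e)=P_Kx+e$. The vector $Ax$ is normal to $K$ at both $P_Kx$ and $P_Kx+e$, so $\langle Ax,e\rangle=0$. For $y$ near $x$, tubularity of $K$ gives $P_Ky+te\in K$. Therefore $\langle Ay,e\rangle\le0$.

(v) Write $A=\sum_i\theta_iA^{(i)}$ with $\theta_i>0$. Since $\langle A(x+e)-Ax,e\rangle=0$, (5) forces $A^{(i)}(x+e)=A^{(i)}x$ for each $i$. Now combine the inequalities (7).

(vi) Since $S(x+e)-Sx=e$, we have $\|U(x+e)-Ux\|=\|e\|$. As $U$ is averaged, strict convexity of the norm gives $U(x+e)=Ux+e$. Consequently $R(Ux+e)=RUx+e$. Apply (7) to both terms of $Ay=(I-U)y+(I-R)Uy$.

For the converse, let $x,x+e\in K$ and $A=I-P_K$. Then $Ax=A(x+e)=0$, so $\langle Ay,e\rangle\le0$ near $x$. Since $A$ is the gradient of $\frac12\operatorname{dist}(\cdot,K)^2$, the distance to $K$ is nonincreasing in the direction $e$ near $x$. Hence $y+te\in K$ for a fixed small $t>0$ and all $y\in K$ near $x$. ∎

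**Remark 5.** Half-spaces and strictly convex bodies are tubular, and nonempty finite intersections of tubular sets are tubular.

Every nonempty closed convex set $K$ in the plane is tubular. This is clear if $K$ lies in a line, and the required condition is clear whenever $x+e/2\in\operatorname{int}K$. In the remaining case with $e\ne0$, the segment $[x,x+e]$ lies in a supporting line and is the base of a triangle contained in $K$. That triangle contains $y+e/2$ for all $y\in K$ near $x$.

Proposition 4 also covers $P_C(I-\nu F)$ when $C$ is tubular, $F$ is $\zeta$-inverse-strongly monotone and either analytic on $H$ or piecewise affine, and $0<\nu<2\zeta$. It covers products of such mappings as well, including the mapping $G$ of the general system of variational inequalities in [1].

The next lemma turns the pointwise condition (7) into a uniform estimate.

**Lemma 6.** *Let $K$ be nonempty, compact and convex, and let $\Pi$ be the orthogonal projection onto $L=\operatorname{span}(K-K)$. Let $S$ be tubular, and suppose that $A$ has a constant value on $K$ which is orthogonal to $L$. For each $p\in\operatorname{ri}K$ there is $\delta>0$ such that*
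$$\langle\Pi Ay,x-p\rangle\ge\delta\|\Pi Ay\|\quad\text{whenever }\operatorname{dist}(x,K)\le\delta,\ \|y-x\|\le\delta.\tag{8}$$

*Proof.* We may assume $L\ne\{0\}$. Choose an orthonormal basis $e_1,\dots,e_r$ of $L$ and $\rho>0$ with $p\pm\rho e_i\in K$.

Suppose that $(x_n,y_n)$ violates (8) for $\delta=1/n$. Along a subsequence, $x_n$ and $y_n$ tend to some $\bar x\in K$. Apply (7) at $\bar x$ in the $2r$ directions $p\pm\rho e_i-\bar x$. For large $n$ this gives
$$\langle\Pi Ay_n,\bar x-p\rangle\ge\rho\max_i|\langle Ay_n,e_i\rangle|\ge\frac{\rho}{\sqrt r}\|\Pi Ay_n\|.$$
Replacing $\bar x$ by $x_n$ changes the left side by at most $\|x_n-\bar x\|\,\|\Pi Ay_n\|$. This contradicts the choice of $(x_n,y_n)$. ∎

**Lemma 7.** *Let $D_n,w_n\ge0$, $\sum_nw_n=\infty$, and $c,\varepsilon>0$. Suppose that, for all large $n$, $D_{n+1}\le D_n+\varepsilon$, and that $D_{n+1}\le D_n-cw_n$ if $D_n\ge\varepsilon$. Then $\limsup_nD_n\le2\varepsilon$.*

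*Proof.* Divergence of the series forces $D_n<\varepsilon$ for some large $n$. From that index on, $D_n\le2\varepsilon$ by induction. ∎

## 3. Convergence Criteria for the Multilevel HFPP

We first isolate the feature of (1) that is used in the proof, so that (3) can be treated at the same time.

**Definition 8.** Nonexpansive mappings $\Phi_n$ form an *$m$-scale sequence* for $S_1,\dots,S_m$ if there are numbers $w_{n,k}>0$ with the following properties:

(H1) $\sup_nw_{n,1}<1$, and $w_{n,k}/w_{n,k-1}\to0$ for $2\le k\le m$;

(H2) for every bounded sequence $\{z_n\}$ there are points $y_{n,k}$ with $y_{n,k}-z_n\to0$ and
$$\Phi_nz_n=z_n-\sum_{k=1}^mw_{n,k}A_ky_{n,k}+o(w_{n,m}).\tag{9}$$

**Theorem 9.** *Let $S_1,\dots,S_m$ be nonexpansive on $\mathbb R^d$. Suppose that $S_1,\dots,S_{m-1}$ are tubular and that $\Omega_m$ is nonempty and bounded. Let $\{\Phi_n\}$ be an $m$-scale sequence.*

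*(i) For large $n$ the set $\operatorname{Fix}(\Phi_n)$ is nonempty, and*
$$\sup\{\operatorname{dist}(x,\Omega_m):x\in\operatorname{Fix}(\Phi_n)\}\to0.$$

*(ii) If $\sum_nw_{n,m}=\infty$, then every sequence $x_{n+1}=\Phi_nx_n$ satisfies $\operatorname{dist}(x_n,\Omega_m)\to0$.*

*Proof.* Let $B$ be any closed ball containing $\Omega_m$ in its interior, and put $K_k=\Omega_k\cap B$. By Lemma 1,
$$K_k=\operatorname{VI}(K_{k-1},A_k)\quad(1\le k\le m),\qquad K_m=\Omega_m.$$
The proof has five steps. In the first two, $\{z_n\}$ is an arbitrary sequence in $B$ and $z_n^+=P_B\Phi_nz_n$.

*Step 1. The first level.* Put $c_0=1-\sup_nw_{n,1}>0$. By (H1) and (H2),
$$\Phi_nz_n=z_n-w_{n,1}A_1z_n+o(w_{n,1}).$$
For any $p_n\in K_1$ we have $A_1p_n=0$ and $P_Bp_n=p_n$. Therefore (5) gives
$$\|z_n^+-p_n\|^2\le\|z_n-p_n\|^2-w_{n,1}\big(c_0\|A_1z_n\|^2+o(1)\big).\tag{10}$$

*Step 2. The later levels.* Let $2\le k\le m$ and suppose that $\operatorname{dist}(z_n,K_{k-1})\to0$. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(K_{k-1}-K_{k-1})$. We claim that, for each $p\in\operatorname{ri}K_{k-1}$,
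$$\|\Pi(z_n^+-p)\|^2\le\|\Pi(z_n-p)\|^2-2w_{n,k}\big(\langle A_kz_n,z_n-p\rangle+o(1)\big).\tag{11}$$
The point of (11) is that the earlier levels leave no error term, although their weights are much larger than $w_{n,k}$.

Put $A_0=I-P_B$, $w_{n,0}=1$, and $y_{n,0}=\Phi_nz_n$. Since $K_{k-1}\subset\operatorname{Fix}(S_1)$, we have $A_1z_n\to0$. Also $w_{n,j}\to0$ for $j\ge2$. Hence $y_{n,0}-z_n\to0$, and $w_{n,j}A_jy_{n,j}\to0$ for $0\le j\le m$. By (9),
$$\Pi(z_n^+-p)=\Pi(z_n-p)-h_n-w_{n,k}\big(\Pi A_kz_n+o(1)\big),\tag{12}$$
where
$$h_n=\sum_{j=0}^{k-1}w_{n,j}\Pi A_jy_{n,j}\to0.$$

For $1\le j<k$, Lemma 1 shows that $A_j$ is constant on $K_{k-1}\subset\Omega_j$, with a value annihilated by $\Pi$. The mapping $A_0$ vanishes on $K_{k-1}$, and $P_B$ is tubular. Thus Lemma 6 applies to every term of $h_n$. Adding the resulting inequalities, we find $\delta>0$ such that $\langle h_n,z_n-p\rangle\ge\delta\|h_n\|$ for large $n$. Consequently, for large $n$,
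$$\|\Pi(z_n-p)-h_n\|^2\le\|\Pi(z_n-p)\|^2-2\delta\|h_n\|+\|h_n\|^2\le\|\Pi(z_n-p)\|^2.$$
Now take squared norms in (12). Since $h_n$, $w_{n,k}$ and $(I-\Pi)(z_n-p)$ all tend to zero, we obtain (11).

*Step 3. Proof of (i).* The set $\operatorname{Fix}(P_B\Phi_n)$ is nonempty and compact. Let $z_n$ be a point of it farthest from $\Omega_m$, so that $z_n^+=z_n$. By (10), $A_1z_n\to0$, and hence $\operatorname{dist}(z_n,K_1)\to0$.

Suppose that $\operatorname{dist}(z_n,K_{k-1})\to0$. By (11), every cluster point $\bar z$ satisfies $\langle A_k\bar z,\bar z-p\rangle\le0$ for all $p\in\operatorname{ri}K_{k-1}$. By density this holds for all $p\in K_{k-1}$, so $\bar z\in K_k$. Induction gives $\operatorname{dist}(z_n,\Omega_m)\to0$.

For large $n$, therefore, $\operatorname{Fix}(P_B\Phi_n)$ lies in the interior of $B$ and equals $\operatorname{Fix}(\Phi_n)\cap B$. The convex set $\operatorname{Fix}(\Phi_n)$ meets $B$ but not its boundary, so it lies in $B$. This proves (i).

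*Step 4. The projected iteration.* Assume $\sum_nw_{n,m}=\infty$. By (H1), $\sum_nw_{n,k}=\infty$ for every $k\le m$. Let $z_1\in B$ and $z_{n+1}=z_n^+$. We prove by induction that $\operatorname{dist}(z_n,K_k)\to0$.

For $k=1$, put $D_n=\operatorname{dist}(z_n,K_1)^2$ and take $p_n=P_{K_1}z_n$ in (10). For each $\varepsilon>0$, the function $\|A_1z\|$ is bounded away from zero on $\{z\in B:\operatorname{dist}(z,K_1)^2\ge\varepsilon\}$. Thus Lemma 7 applies for every $\varepsilon$, and $D_n\to0$.

Let $k\ge2$, assume the assertion for $k-1$, and fix $\varepsilon>0$. Put
$$E=\{x\in K_{k-1}:\operatorname{dist}(x,K_k)\ge\varepsilon\}.$$
By Lemma 1 and compactness, there is $c>0$ such that $\langle A_kx,x-q\rangle\ge2c$ for all $x\in E$ and $q\in K_k$. Choose a finite set $N\subset\operatorname{ri}K_{k-1}$ whose Hausdorff distance from $K_k$ is at most $\varepsilon$, and is so small that
$$\langle A_kx,x-p\rangle\ge c\qquad(x\in E,\ p\in N).\tag{13}$$
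With $\Pi$ as in Step 2, put $D_n=\min_{p\in N}\|\Pi(z_n-p)\|^2$. The induction hypothesis gives
$$\big|\sqrt{D_n}-\operatorname{dist}(z_n,K_k)\big|\le\varepsilon+o(1).$$

Since $N$ is finite, (11) holds uniformly for $p\in N$. In particular, $D_{n+1}\le D_n+o(1)$. If $n$ is large and $D_n\ge9\varepsilon^2$, then $P_{K_{k-1}}z_n\in E$. This point differs from $z_n$ by $o(1)$, so (11) and (13) give $D_{n+1}\le D_n-cw_{n,k}$.

Lemma 7 now yields $\limsup_nD_n\le18\varepsilon^2$, and hence $\limsup_n\operatorname{dist}(z_n,K_k)\le6\varepsilon$. As $\varepsilon$ is arbitrary, the induction is complete.

*Step 5. Proof of (ii).* The sequence of Step 4 eventually lies in the interior of $B$. Thus $z_{n+1}=\Phi_nz_n$ for large $n$. From then on $\|x_n-z_n\|$ is nonincreasing, so $\{x_n\}$ is bounded. Enlarge $B$ to contain the whole sequence $\{x_n\}$. Step 4 then applies to $\{x_n\}$ itself. ∎

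**Theorem 10.** *Let $S_1,S_2,\dots$ be nonexpansive on $\mathbb R^d$, with $\sup_k\|S_k0\|<\infty$. Let $1\le m\le\infty$. Suppose that $S_k$ is tubular for every $k<m$, and that $\Omega_m$ is nonempty and bounded. Let $W^{(n)}$ be the $W$-mapping with weights $\lambda_{n,k}\in(0,b]$, where $\lambda_{n,k}\to0$ for each $k\ge2$.*

*(i) For large $n$ the set $\operatorname{Fix}(W^{(n)})$ is nonempty, and*
$$\sup\{\operatorname{dist}(x,\Omega_m):x\in\operatorname{Fix}(W^{(n)})\}\to0.$$

*(ii) If*
$$\sum_n\lambda_{n,1}\cdots\lambda_{n,k}=\infty\quad\text{for every finite }k\le m,\tag{14}$$
*then every sequence $x_{n+1}=W^{(n)}x_n$ satisfies $\operatorname{dist}(x_n,\Omega_m)\to0$.*

*(iii) If $m<\infty$, $S_m$ is also tubular, and $S_k=I$ for $k>m$, then $\operatorname{Fix}(W^{(n)})\to\Omega_m$ in the Hausdorff metric.*

*Proof.* For finite $m$, Lemma 2 shows that $\{W^{(n)}\}$ is an $m$-scale sequence with $w_{n,k}=\lambda_{n,1}\cdots\lambda_{n,k}$. Theorem 9 gives (i) and (ii).

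Let $m=\infty$ and $\varepsilon>0$. The compact set $\{x:\operatorname{dist}(x,\Omega_\infty)=\varepsilon\}$ is disjoint from $\Omega_\infty$, and hence from some $\Omega_k$. By convexity, $\Omega_k$ lies within distance $\varepsilon$ of $\Omega_\infty$. Apply the finite case to this $k$ and let $\varepsilon\to0$.

For (iii), fix $p\in\Omega_m$ and $\varepsilon>0$. Replace $S_{m+1}$ by the constant mapping with value $p$, so that $\Omega_{m+1}=\{p\}$. Since (i) holds for every admissible sequence of weights, there is $\delta>0$ such that the unique fixed point of $W_{m+1}$ is within $\varepsilon$ of $p$ whenever $\lambda_2,\dots,\lambda_{m+1}\le\delta$.

Let $\lambda_{m+1}\to0$ with the other weights fixed. Any cluster point of these fixed points is a fixed point of $W_m$ within $\varepsilon$ of $p$. Thus $\operatorname{dist}(p,\operatorname{Fix}(W^{(n)}))\to0$. These distance functions are $1$-Lipschitz, so the convergence is uniform on the compact set $\Omega_m$. Together with (i), this proves (iii). ∎

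The single choice $\lambda_{n,k}=1/\log(n+3)$ satisfies (14) at every depth. Condition (14) cannot be omitted: for the finite family $S_1=\dots=S_{m-1}=I$, $S_m\equiv0$, the iteration is $x_{n+1}=(1-\lambda_{n,1}\cdots\lambda_{n,m})x_n$.

**Theorem 11.** *Let $2\le m<\infty$. Let $S_1,\dots,S_{m-1}$ be piecewise affine and nonexpansive on $\mathbb R^d$, let $S_m$ be a contraction, and suppose that $\Omega_{m-1}\ne\emptyset$. Write $\Omega_m=\{x^*\}$ and $\bar\lambda=\max_{2\le k\le m}\lambda_k$. There are $M,\delta>0$, independent of the weights, such that the fixed point $x$ of $W_m$ satisfies*
$$\|x-x^*\|\le M\bar\lambda\qquad\text{whenever }\bar\lambda\le\delta.\tag{15}$$

*Proof.* Otherwise there are weights and fixed points $x_n$ with $\bar\lambda_n\to0$ and $\bar\lambda_n=o(t_n)$, where $t_n=\|x_n-x^*\|$. By Theorem 10, $t_n\to0$. We may assume that $(x_n-x^*)/t_n$ tends to a unit vector $h$. By (6),
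$$y_{n,k}=x^*+t_n(h+o(1)),\qquad\sum_{k=1}^mw_{n,k}A_ky_{n,k}=0.\tag{16}$$

Let $1\le k\le m$, and suppose that
$$x^*+sh\in\Omega_{k-1}\ \text{ for small }s>0,\qquad\langle A_jy_{n,j},h\rangle=0\ \text{ for $j<k$ and large }n.\tag{17}$$
This is true for $k=1$. Taking the inner product of (16) with $h$ gives $\langle A_ky_{n,k},h\rangle=O(\bar\lambda_n)=o(t_n)$. Since $A_k$ is Lipschitz,
$$\langle A_kx^*,h\rangle=0,\qquad\langle A_k(x^*+t_nh)-A_kx^*,h\rangle=o(t_n).\tag{18}$$

If $k<m$, write $A_k(x^*+u)=A_kx^*+A_k'u$ for small $u$, as in Proposition 4(ii). By (18) and (5), $A_k'h=0$. Lemma 1 then gives $x^*+sh\in\Omega_k$ for small $s>0$.

The mapping $I-A_k'$ is piecewise affine and nonexpansive, and $A_k'$ vanishes at $0$, $h$ and $2h$. Applying (7) at $h$ in the directions $\pm h$ gives $\langle A_k'u,h\rangle=0$ for $u$ near $h$. By (16) and (18), $\langle A_ky_{n,k},h\rangle=0$ for large $n$. Thus (17) holds for $k+1$.

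By induction, (18) holds for $k=m$. This contradicts the strong monotonicity of $A_m$. ∎

The order in (15) is optimal. For $S_1x=x/2$ and $S_2\equiv1$ on $\mathbb R$, we have $x^*=0$, while the fixed point of $W_2$ is $\lambda_2/(1+\lambda_2)$.

We next apply these results to the two problems described in the Introduction.

**Corollary 12.** *Let $T$ and $S$ be nonexpansive on $\mathbb R^d$, with $T$ tubular.*

*(i) Suppose that $T$ is averaged, $S$ is tubular, $V$ is a contraction, and $\operatorname{VI}(\operatorname{Fix}(T),I-S)\ne\emptyset$. Under (4) alone, the scheme (3) converges to the solution of the THVI for $(T,S,V)$.*

*(ii) As in [1], let $F$ be $\kappa$-Lipschitz and $\eta$-strongly monotone, let $V$ be $l$-Lipschitz, and let*
$$0<\mu<2\eta/\kappa^2,\qquad\tau=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)},\qquad0<\gamma\le\tau,\qquad\gamma l<\tau.$$
*Suppose that $\Xi=\operatorname{VI}(\operatorname{Fix}(T),\mu F-\gamma S)\ne\emptyset$, and that either $\gamma<\mu\eta$ or $S$ is strongly tubular. Let $W^{(n)}$ be generated by*
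$$S_1=T,\qquad S_2=I-\mu F+\gamma S,\qquad S_3=I-\mu F+\gamma V,$$
*with $\lambda_{n,1}=1/2$ and $\lambda_{n,2}=\lambda_{n,3}=(n+1)^{-1/2}$ for $n\ge1$. Then $x_{n+1}=W^{(n)}x_n$ converges to the unique point of $\operatorname{VI}(\Xi,\mu F-\gamma V)$.*

*Proof.* (i) Write $T=(1-\theta)I+\theta S_1$, and put $S_2=S$, $S_3=V$. The mapping $S_1$ is tubular because $A_1=(I-T)/\theta$. The mapping in (3) is nonexpansive and equals
$$x\mapsto x-(1-\alpha_n)\theta A_1(x-\beta_nA_2x)-(1-\alpha_n)\beta_nA_2x-\alpha_nA_3x.$$
By (4), these mappings form a $3$-scale sequence, and Theorem 9(ii) applies.

(ii) The mapping $I-\mu F$ is $(1-\tau)$-Lipschitz. Hence $S_2$ is nonexpansive and $S_3$ is a contraction. The identity
$$(1-\tau)^2=(1-\mu\eta)^2+\mu^2(\kappa^2-\eta^2)$$
shows that $\tau\le\mu\eta$, and that equality forces $\kappa=\eta$.

If $\gamma<\mu\eta$, then $A_2$ is strongly monotone and hence injective. Otherwise $\gamma=\mu\eta$ and $\kappa=\eta$, so $F-\eta I$ is constant. Then $A_2$ differs from $\gamma(I-S)$ by a constant. In both cases $S_2$ is tubular, and Theorem 10(ii) applies. ∎

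## 4. Necessity of Tubularity

**Theorem 13.** *Let $S$ be nonexpansive on $\mathbb R^d$ and not tubular. There is a family $S_1,\dots,S_m$, with $3\le m\le d+2$, in which $S_1$ is the projection onto a polytope, $S_2=S$, the mappings $S_3,\dots,S_{m-1}$ are translations, and $S_m$ is constant. Its hierarchy has a unique solution $x^*$, and for some $\bar x\ne x^*$ the following hold.*

*(i) Along a sequence of weight vectors tending to zero, the unique fixed point of $W_m$ tends to $\bar x$.*

*(ii) For a sequence of weight vectors tending to zero and satisfying (14), every sequence $x_{n+1}=W_m^{(n)}x_n$ tends to $\bar x$.*

*If $S$ is semialgebraic, the same conclusions hold, possibly with a larger $m$, for weight vectors whose entries are all equal. In (i) the common weight may then tend to zero arbitrarily.*

*Proof.* *Step 1. Points at which (7) fails.* There are $\bar x$, $e$ and $y_n\to\bar x$ such that
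$$A(\bar x+e)=A\bar x=:a,\qquad\langle a,e\rangle=0,\qquad\langle Ay_n,e\rangle>0.$$
Let $Q$ be a cube of full dimension in the affine space $\bar x+a^\perp$, centered at $\bar x$ and containing $\bar x+e$. Put
$$z_n=P_QSy_n,\qquad u_n=y_n-z_n.$$
Since $Sy_n\to\bar x-a$, we have $z_n\to\bar x$. For large $n$, the point $z_n$ is also the projection of $Sy_n$ onto $\bar x+a^\perp$, so $z_n-Sy_n\perp e$. Hence
$$u_n\to0,\qquad\langle u_n,e\rangle=\langle Ay_n,e\rangle>0.$$

*Step 2. Separation of scales.* We claim that, along a subsequence,
$$u_n=\sum_{i=1}^r\varepsilon_{n,i}v_i+o(\varepsilon_{n,r}),\qquad\langle v_i,e\rangle=0\ \ (i<r),\qquad\langle v_r,e\rangle>0.\tag{19}$$
Here $r\le d$, $\varepsilon_{n,0}=1$, $\varepsilon_{n,i}>0$, and $\varepsilon_{n,i}/\varepsilon_{n,i-1}\to0$.

Start with $u_n^1=u_n$. Given $u_n^i$ with $\langle u_n^i,e\rangle>0$, pass to a subsequence on which $u_n^i/\|u_n^i\|\to v_i$. Put
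$$\varepsilon_{n,i}=\langle u_n^i,v_i\rangle,\qquad u_n^{i+1}=u_n^i-\varepsilon_{n,i}v_i.$$
Then $\varepsilon_{n,i}\sim\|u_n^i\|$, $u_n^{i+1}=o(\varepsilon_{n,i})$, and $\langle v_i,e\rangle\ge0$. Stop if $\langle v_i,e\rangle>0$. Otherwise $\langle u_n^{i+1},e\rangle>0$, and we continue. The vectors $v_i$ are orthonormal, so the process stops after at most $d$ steps.

*Step 3. The hierarchy.* Let $m=r+2$ and define
$$S_1=P_Q,\qquad S_2=S,\qquad S_{i+2}x=x+v_i\ \ (1\le i<r),\qquad S_m\equiv\bar x+v_r.$$
Since $\Omega_1=Q$ is compact, every $\Omega_k$ is nonempty, and $\Omega_m$ is a singleton $\{x^*\}$.

Both $\bar x$ and $\bar x+e$ belong to $\Omega_2$, because $a\perp Q-Q$. For $i<r$, the set $\Omega_{i+2}$ consists of the maximizers of $\langle v_i,\cdot\rangle$ on $\Omega_{i+1}$, and this functional takes equal values at $\bar x$ and $\bar x+e$. If $x^*=\bar x$, it follows that $\bar x+e\in\Omega_{m-1}$. But $\langle A_m\bar x,e\rangle=-\langle v_r,e\rangle<0$, which contradicts $\bar x\in\Omega_m$. Thus $x^*\ne\bar x$.

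*Step 4. Proof of (i).* For large $n$ choose
$$\lambda_{n,1}=\lambda_{n,2}=\varepsilon_{n,1},\qquad\lambda_{n,i+2}=\varepsilon_{n,i}/\varepsilon_{n,i-1}\quad(1\le i\le r).\tag{20}$$
For these weights, (1) and (19) give
$$U_{m,3}z_n=z_n+\sum_{i=1}^r\varepsilon_{n,i}v_i+\varepsilon_{n,r}(\bar x-z_n)=y_n+o(\varepsilon_{n,r}).$$
Because $z_n=P_QSy_n$, we also have $P_Q\big(z_n+\lambda_{n,2}(Sy_n-z_n)\big)=z_n$. Therefore
$$\|W_mz_n-z_n\|\le\lambda_{n,1}\lambda_{n,2}\|U_{m,3}z_n-y_n\|=o(w_{n,m}).$$
By Lemma 2, $W_m$ is a $(1-w_{n,m})$-contraction. Its fixed point $q_n$ thus satisfies $\|q_n-z_n\|\to0$, and $q_n\to\bar x$.

*Step 5. Proof of (ii).* Use the $n$th weight vector in (20) for $\lceil1/w_{n,m}\rceil$ consecutive iterations. The resulting weights tend to zero and satisfy (14).

Let $d_n$ be the distance from the iterate at the start of the $n$th block to $q_n$. The contraction factor over a block is less than $1/2$, so
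$$d_{n+1}\le\tfrac12d_n+\|q_n-q_{n+1}\|.$$
Hence $d_n\to0$. Within each block the distance to $q_n$ does not increase, so the whole sequence tends to $\bar x$.

*Step 6. Equal weights.* We use the analytic curve selection lemma [17, Proposition 8.1.13]. It states that if $p$ lies in the closure of a semialgebraic set $Y$, then some real analytic curve on $(-1,1)$ takes the value $p$ at $0$ and maps $(0,1)$ into $Y$.

If $S$ is semialgebraic, so is
$$Y=\{(y,u):u=y-P_QSy,\ \langle u,e\rangle>0\}.$$
By Step 1, its closure contains $(\bar x,0)$. Let $(y(t),u(t))$ be the corresponding curve, and expand $u(t)=\sum_{i\ge1}t^iv_i$ near $0$.

Let $r$ be the first index with $\langle v_r,e\rangle\ne0$. This inner product is positive, so (19) holds as $t\downarrow0$ with $\varepsilon_i=t^i$. Steps 3–5 use neither the bound $r\le d$ nor the orthonormality of the $v_i$. They therefore apply along any sequence $t_n\downarrow0$, and all weights in (20) equal $t_n$. ∎

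In the next two examples, $f(s,t)=t^2/(2s)$ on the strip $1\le s\le3$, and $f=+\infty$ elsewhere. This function is convex and lower semicontinuous. All weights equal $\lambda$.

**Example 14 (three levels in the plane).** Let $S_1=(I+\partial f)^{-1}$, $S_2x=x+(0,1)$, and $S_3\equiv(2,0)$. Then $\Omega_1=\Omega_2=[1,3]\times\{0\}$ and $\Omega_3=\{(2,0)\}$.

A point $(s,t)$ with $1<s<3$ is fixed by $W_3$ exactly when $\nabla f(s,t)=\big(\lambda^2(2-s),\lambda(1-\lambda t)\big)$. Equivalently,
$$t=\lambda s(1-\lambda t),\qquad s=2+\tfrac12(1-\lambda t)^2.$$
By the implicit function theorem at $\lambda=0$, the unique fixed point of $W_3$ tends to $(5/2,0)\notin\Omega_3$.

**Example 15 (four projections).** In $\mathbb R^3$, with coordinates $(s,t,z)$, let $S_1,\dots,S_4$ be the projections onto
$$\{z=0\},\qquad K=\{z\ge1+f(s,t)\},\qquad\{t=1\},\qquad\{(2,0,0)\}.$$
Then $\Omega_2=\Omega_3=[1,3]\times\{(0,0)\}$ and $\Omega_4=\{(2,0,0)\}$. For $x=(s,t,0)$,
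$$U_{4,3}x=\big(s+\lambda^2(2-s),\ t+\lambda(1-t),\ 0\big).$$
By the implicit function theorem, the system
$$t=\frac{\lambda s(1-t)}{1+f(s,t)},\qquad s=2+\frac{(1-t)^2}{2(1+f(s,t))}$$
has a solution tending to $(5/2,0)$ as $\lambda\to0$.

For this solution put $q=(s,t,1+f(s,t))$. Then $U_{4,3}x-q=(1+f)(\nabla f,-1)$ is an outward normal to $K$ at $q$. Thus $S_2U_{4,3}x=q$, and consequently $W_4x=x$. The unique fixed point of $W_4$ therefore tends to $(5/2,0,0)\notin\Omega_4$.

This example embeds in every higher dimension. Together with Remark 5 and Theorem 10(iii), it gives the following: *$\operatorname{Fix}(W_m)$ converges to $\Omega_m$ as $\lambda\to0$, for every finite family of projections in $\mathbb R^d$ with $\Omega_m$ nonempty and bounded, if and only if $d\le2$.*

**Example 16 (infinite dimension).** In $\ell^2$, let $(S_1x)_j=(1-4^{-j})x_j$, $(S_2x)_j=x_j+1/j$, and $S_3\equiv0$. These affine mappings satisfy Definition 3, and $\Omega_1=\Omega_3=\{0\}$. With equal weights, the fixed point of $W_3$ has coordinates
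$$x_j=\frac{(1-4^{-j})\lambda/j}{1-(1-4^{-j})(1-\lambda^2)}.$$
For $\lambda=2^{-j}$ we get $x_j\ge3\cdot2^j/(8j)$. The fixed points are thus unbounded as $\lambda\to0$, and Theorem 10 does not extend to Hilbert space as stated.

**Remark 17.** The results compare with earlier work as follows.

(a) The theorem of Shimoji and Takahashi describes $\operatorname{Fix}(W)$ for families with a common fixed point. Theorem 10 describes its small-weight limit for tubular families in $\mathbb R^d$ without that assumption.

(b) For tubular data in $\mathbb R^d$ with $T$ averaged and a solvable HFPP, Corollary 12(i) removes all of conditions (a)–(d) from Theorem YLM. Under its own hypotheses, Corollary 12(ii) solves the THVI of [1] with no assumption on the iterates. Neither statement contains the earlier theorems, which allow nontubular mappings and infinite dimension.

(c) Theorems 10 and 13 give an exact criterion when the weights tend to zero independently. For equal weights, sufficiency still holds for all tubular mappings, while necessity has been proved only for semialgebraic ones.
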